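# Self-Sustained Stop-and-Go Waves in the ARZ Model of a Freeway Segment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves the existence of self-sustained stop-and-go waves in a standard benchmark for ramp metering. The benchmark is the nonlinear Aw-Rascle-Zhang (ARZ) model with relaxation, constant inflow and constant outlet density. We work near a congested equilibrium. Let $r$ be the ratio of the two wave speeds and $\ell$ the ratio of travel time to relaxation time. For the Greenshields diagram there is an explicit threshold $r_c(\ell)<e^\ell$, below which all small entropy solutions decay exponentially. Just above it, provided an explicit coefficient has negative real part, there is a unique small periodic wave. Every small entropy solution then converges exponentially to this wave or to equilibrium, and the second outcome requires data quadratically close to a subspace of codimension two. We prove the sign condition for all sufficiently small and all sufficiently large $\ell$. For $r>e^\ell$ and any smooth fundamental diagram with negative curvature, we construct infinitely many time-periodic solutions with shocks. The proofs reduce the system to one equation for the travel time. For the 500 m road of Zhang, Zhong and Yu, numerical evaluation of the formulas gives the required sign, a threshold of 121.4 veh/km and a period of 177 s.

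**Keywords:** Stop-and-go traffic; ARZ model; Entropy solutions; Hopf bifurcation

## 1 Introduction

Stop-and-go oscillations waste fuel and time on congested freeways, and removing them is a main goal of ramp metering. PDE designs for this task are often tested on the benchmark of Yu and Krstic (2019). It consists of the ARZ model (Aw and Rascle, 2000; Zhang, 2002) on a segment with constant inflow and, in the absence of control, constant outlet density.

Zhang, Zhong and Yu (2024) train neural operator controllers on this benchmark. They choose it for its ability to describe stop-and-go traffic, and report that uncontrolled oscillations last through a 300 s simulation. A finite simulation cannot distinguish a slow transient from a self-sustained wave. This paper asks whether the benchmark has such waves, where they begin, and whether traffic settles into them.

### 1.1 Stop-and-go waves in traffic models

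**Waves caused by driver instability** are well understood on rings and infinite roads. Car-following models have Hopf bifurcations (Gasser et al., 2004) and rigorously constructed stop-and-go waves (Ikeda and Miyaji, 2026). Second-order PDE models have travelling waves with shocks, called jamitons (Flynn et al., 2009). Jamitons require a violation of the subcharacteristic condition (Seibold et al., 2013). The benchmark satisfies that condition with equality, so these constructions do not apply.

**Waves caused by boundary reflection** have mainly been studied by linearization. A speed wave travels upstream, changes the state of entering vehicles, and is regenerated when they reach the outlet. If the gain of this loop exceeds one, the linear system has infinitely many unstable poles (Auriol et al., 2018). Nonlinear results mostly give conditions for decay, for smooth solutions (Bastin and Coron, 2016) or entropy solutions (Coron et al., 2017; Bastin et al., 2026).

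### 1.2 Periodic solutions of hyperbolic PDEs

Kmit and Recke (2014) prove Hopf bifurcation for semilinear hyperbolic systems with reflecting boundaries. Renardy (1992) gives a centre manifold theorem for smooth solutions of quasilinear hyperbolic equations. Neither setting allows shocks, which form in the ARZ model from data of arbitrarily small amplitude. Self-excited oscillations in nonlinear acoustics have been studied by formal asymptotics (Mortell and Seymour, 1973). We know of no earlier proof of an attracting limit cycle among entropy solutions of a genuinely nonlinear system with constant boundary data.

### 1.3 Contributions

All results concern solutions of small amplitude. The total variation need not be small.

- For the Greenshields diagram, Theorem 1 gives the stability threshold. Under an explicit sign condition, it determines the long-time behaviour of every small entropy solution just above the threshold. The condition is proved for sufficiently short and sufficiently long roads.
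- For any smooth diagram with negative curvature, Theorem 2 gives infinitely many periodic solutions with shocks whenever the loop gain exceeds one.

We use the variational form of second-order traffic models in vehicle coordinates (Lebacque and Khoshyaran, 2013; Li and Zhang, 2013), backward characteristics (Dafermos, 2016), and the classical Hopf normal form. The new steps are a closed equation for the travel time, a comparison of its rough and smooth solutions without loss of derivatives, and the construction of the periodic shocks.

Section 2 derives the travel-time equation. Section 3 proves the two theorems. Section 4 evaluates them on the benchmark road, and Section 5 concludes.

## 2 Travel-Time Formulation of the ARZ PDE Model

Choose units in which the road length $L$, the equilibrium density $\rho^\star$ and the equilibrium speed $v^\star$ equal one. With $w=v-V(\rho)$, the uncontrolled model is

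$$\rho_t+(\rho v)_x=0,\qquad(\rho w)_t+(\rho vw)_x=-\ell\rho w,\qquad 0<x<1,\tag{1}$$

$$(\rho v)(0,t)=1,\qquad\rho(1,t)=1.\tag{2}$$

Here $\ell=L/(\tau v^\star)>0$, where $\tau$ is the relaxation time. The function $V$ is smooth, $V(1)=1$, and the flow $Q=\rho V$ satisfies $Q'(1)<0$ and $Q''(1)<0$. The wave speeds at equilibrium are $1$ and $-r=Q'(1)$. Put

$$R=1+r,\qquad\theta=1/R,\qquad t_f=R/r,\qquad k=re^{-\ell}.\tag{3}$$

Thus $t_f$ is the round-trip time and $k$ is the loop gain. The Greenshields diagram is $V=1-R(\rho-1)$.

The state is $z=(w,u)$, where $u=v-1$. Define $h$ by $1/\rho=1+h(u-w)$. Then $h(0)=0$, $h'(0)=\theta$ and $h''(0)=-Q''(1)/R^3>0$. The outlet condition is $u=w$. The inlet condition is $u=h(u-w)$, or $w=g(u)$ with $g(0)=0$ and $g'(0)=-r$.

**Definition 1.** An *entropy solution* is a bounded weak solution of (1) that is continuous in time in $L^1$, has locally bounded variation in the open strip, satisfies the Lax inequalities at its jumps, and has $L^1_{\rm loc}$ traces satisfying (2). It is *small* if $|z|\le A_0$, where $A_0>0$ is a sufficiently small constant.

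We write $\|\cdot\|$ for the supremum norm and $z_0$ for the initial state. The letter $A$ denotes a small bound on amplitudes.

### 2.1 Variational representation

The label $\sigma=t-\int_0^x\rho$ is constant along each vehicle. For vehicles entering after time zero it is the entry time. The change of variables $(x,t)\mapsto(\sigma,t)$ is bi-Lipschitz and preserves weak solutions (Wagner, 1987). With $\Phi=x-(t-\sigma)$, system (1) becomes

$$\Phi_t=u,\qquad\Phi_\sigma+h(\Phi_t-w)=0,\qquad w=\omega(\sigma)e^{-\ell(t-\sigma)},\tag{4}$$

where $\omega$ has locally bounded variation. The Lax inequalities say that $u(\sigma,\cdot)$ has only downward jumps for almost every $\sigma$. At the inlet, $\Phi(\sigma,\sigma)=0$.

Let vehicle $\sigma$ leave at time $\sigma+1+D(\sigma)$, so that $D$ is its excess travel time. At the outlet $\Phi=-D$ and $d\sigma/dt=1+w$. The outlet value $u_B$ of $u$ therefore satisfies

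$$u_B=-\frac{D'}{1+D'},\qquad\omega=e^{\ell(1+D)}u_B.\tag{5}$$

Let $B$ be the initial line followed by the outlet, oriented first by increasing $x$ and then by increasing $t$. Put $u_B=u_0$ on the initial line. Along all of $B$ we have $d\Phi=u_B\,dt-h(u_B-w)\,d\sigma$.

Suppose $|\omega|,|u_B|\le A$. The characteristics of (4) are the curves $t=\gamma(\sigma)$ with

$$\gamma'=h'(u-w),\qquad u'=-\ell w\gamma'.\tag{6}$$

Start them at a vertex $(\sigma_1,t_1)$ with a small value $u=p$. For $0<\sigma-\sigma_1\le2t_f$, differentiation of (6) gives

$$\partial_pu=1+O(A),\qquad\partial_p\gamma=(\sigma-\sigma_1)\big(h''(0)+O(A+|p|)\big).\tag{7}$$

They therefore cover, without crossing, a fixed sector of slopes around $\theta$. We call this family the *fan* of the vertex. Hamilton's principal function $Y=\int(u\gamma'-h(u-w))\,d\sigma$ satisfies

$$dY=u\,dt-h(u-w)\,d\sigma-p\,dt_1+h\big(p-w(\sigma_1,t_1)\big)\,d\sigma_1$$

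away from the countably many jumps of $\omega$. If $\Lambda$ is the local Legendre transform of $h$, then

$$u\gamma'-h(u-w)\le\Lambda(\gamma')+w\gamma',\tag{8}$$

with equality exactly when $\gamma'=h'(u-w)$. Hence $Y$ is the least *action* $\int(\Lambda(\gamma')+w\gamma')\,d\sigma$ among curves from the vertex with slopes near $\theta$.

Given a point $(\sigma,t)$, consider the arc of vertices in $B$ whose sectors contain it. Put $E=\Phi(\text{vertex})+Y$. Along this arc, the mean value theorem gives

$$dE=(u_B-p)(dt_1-\bar\theta\,d\sigma_1),\qquad\bar\theta=\theta+O(A+|p|).\tag{9}$$

The second factor is positive. For small $A$, we have $p>A$ at the first end of the arc and $p<-A$ at the last. So $E$ is least at an interior vertex, and **at that vertex $p$ lies between the lower and upper essential limits of $u_B$**. In particular, minimizing characteristics have $u=O(A)$.

Locally, $\min E$ is the minimum of a fixed family of solutions of (4) with bounded $Y_{tt}$. It is therefore Lipschitz and locally semiconcave in $t$. Almost everywhere, its gradient is that of any minimizing fan. The same holds for its derivative along the inlet:

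$$\frac{d}{d\sigma}(\min E)(\sigma,\sigma)=u-h(u-\omega(\sigma)),\tag{10}$$

where $u$ is the final value on a minimizing characteristic.

**Lemma 1.** (a) Every small entropy solution satisfies $\Phi=\min E$.

(b) Let $D$ be small in $W^{1,\infty}(\mathbb R)$, with $D'$ of locally bounded variation. Define $u_B$ and $\omega$ by (5), and let $B$ be the outlet, with $\Phi=-D$ there. If $\min E$ vanishes on the inlet, then $\Phi=\min E$ defines an entropy solution.

*Proof.* (a) Let $u^-$ be the left limit of $u$ in $t$. Along a Lipschitz curve $\gamma$,

$$\frac{d}{d\sigma}\Phi(\sigma,\gamma)=u^-\gamma'-h(u^--w).$$

This holds for almost every translate of $\gamma$, and follows for $\gamma$ by dominated convergence. By (8), $\Phi\le E$ for every vertex.

For the reverse inequality we use the theorem of Hassan and Rzymowski (1999). It gives an absolutely continuous solution of the initial value problem for $y'=F(s,y)$ if $F$ is bounded, measurable in $s$, and satisfies

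$$\limsup_{y_1\uparrow y}F(s,y_1)\le F(s,y)\le\liminf_{y_1\downarrow y}F(s,y_1).$$

Since $u$ only jumps down, this applies to $\gamma'=h'(u^--w)$ with $\sigma$ reversed. Extend $F$ by its lower bound before a vehicle's trip and by its upper bound afterwards. The solution starting from $(\sigma,t)$ reaches $B$ and gives equality in (8). Its action is at least $Y$, so $\Phi\ge E$ for its vertex.

(b) We have seen that $\min E$ solves (4) almost everywhere. Semiconcavity and $u_\sigma=-h(u-w)_t$ give locally bounded variation and the Lax inequalities. At continuity points of $u_B$, the outlet trace is $u_B=w$, by the property of $p$ above. The inlet flow equals one because $\Phi(\sigma,\sigma)=0$. ∎

**Lemma 2.** Small entropy solutions satisfy $\|z(t)\|\le C_T\|z_0\|$ for $t\le T$.

*Proof.* Take $T<1/2$ with $4r\ell T\le1$. Only initial vehicles reach the outlet before time $T$. By (6), (9) and (10),

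$$\sup|u|\le\|z_0\|+\ell T\sup|w|,\qquad\sup|w|\le\|z_0\|+2r\sup|u|.$$

This proves the bound for such $T$. Iteration gives the general case. ∎

By (5) and Lemma 1, after a fixed initial time $\|z(t)\|$ is bounded by a multiple of $\sup|D'|$ over a bounded window of labels preceding $t$. Conversely, $|D|+|D'|$ is bounded by a multiple of $\sup\|z\|$ during the trip. It is therefore enough to study $D$.

### 2.2 The travel-time equation

Write $D_\sigma=D(\sigma+\cdot)$ for the history on $[-2t_f,0]$, and put $\|f\|_*=\|f\|+\|f'\|$. For $\sigma\ge2t_f$, the inlet value of $\min E$ is a functional $S(D_\sigma)$. The model reduces to

$$S(D_\sigma)=0.\tag{11}$$

Let $\dot S(D_\sigma)$ denote the right side of (10). The *residual* of a smooth function is $|S|+|\dot S|$. The linear part of $S$ is

$$\mathcal Lf=-\theta e^\ell\Big[f(0)+kf(-t_f)-\ell\int_0^1e^{-\ell a}f(-at_f)\,da\Big].$$

**Lemma 3.** Let $\|D_\sigma\|_*,\|\hat D_\sigma\|_*\le A$, and put $f=D-\hat D$.

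(i) $|S(D_\sigma)-S(\hat D_\sigma)-\mathcal Lf_\sigma|\le CA\|f_\sigma\|_*$.

(ii) On a small ball of $C^4$, the functionals $S$ and $\dot S$ are $C^2$ with bounded derivatives. They are smooth along smooth finite-dimensional families of smooth histories.

(iii) If $D$ solves (11) on an interval and $\|\hat D\|_{C^4}\le A$, then almost everywhere on that interval

$$|f'(\sigma)|\le(k+CA)\|f'_\sig\|+C\|f_\sigma\|+C|\dot S(\hat D_\sigma)|.\tag{12}$$

*Proof.* Take $\sigma=0$.

(i) A minimizing curve for $\hat D$ has slope $\theta+O(A)$, initial label $-t_f+O(A)$, and action density $O(A)$. Shorten it, or extend it with slope $\theta$, so that it starts on the outlet of $D$. Its initial label moves by $O(\|f\|)$. By (5), the boundary value plus the action changes by

$$-f(-t_f)-\theta\int_{-t_f}^0f'(y)e^{\ell(1+y/t_f)}\,dy+O(A\|f\|_*).$$

Integration by parts identifies the main term with $\mathcal Lf$. This gives one inequality. Exchanging $D$ and $\hat D$ gives the other.

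(ii) By (7), $p$ decreases along the arc at a rate bounded away from zero, while $u_B'=O(A)$. So $E$ has exactly one critical point, and it is nondegenerate. Apply the implicit function theorem and smooth dependence for (6).

(iii) Let $u$ and $\hat u$ be the final values on the two minimizing characteristics. Put $N=\|f\|_*+|u-\hat u|$. Gronwall's inequality, applied backward to (6), shows that the two curves, their slopes and their initial labels differ by $O(N)$. Since $\hat u_B$ has Lipschitz constant $O(A)$,

$$|p-\hat p|\le\|f'\|+CAN.$$

No continuity of $u_B$ is used here. The integrals $\int w\gamma'\,d\sigma$ differ by $O(\|f\|+AN)$, by the integration by parts in (i). Hence

$$|u-\hat u|\le(1+CA)\|f'\|+C\|f\|.$$

Finally, (10) gives $\omega=g(u)$ and $\hat\omega=g(\hat u)+O(|\dot S(\hat D_0)|)$. Now (5) yields (12). ∎

## 3 Self-Sustained Stop-and-Go Waves

### 3.1 The stability threshold and the attracting wave

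In this subsection $V$ is the Greenshields diagram and $\ell$ is fixed. The function $e^{\beta\sigma/t_f}$ solves the linearized equation exactly when

$$\Delta(\beta):=1+ke^{-\beta}-\ell\int_0^1e^{-(\ell+\beta)a}\,da=0.$$

For $\beta\ne-\ell$ this reads

$$\beta e^{\beta+\ell}+r\beta+R\ell=0.\tag{13}$$

The function $F(y)=\ell(e^{-\ell}-\cos y)/\sin y-y$ is convex on $[\pi/2,\pi)$, negative at $\pi/2$, and tends to $+\infty$ at $\pi$. Let $\nu$ be its unique zero, and define the threshold by

$$\nu\sin\nu=\ell(e^{-\ell}-\cos\nu),\qquad r_c(\ell)=-e^\ell\cos\nu<e^\ell.\tag{14}$$

**Lemma 4.** For $r<r_c$, all zeros of $\Delta$ have negative real part. For $r=r_c$, its only zeros with nonnegative real part are $\pm i\nu$. They are simple, and $\operatorname{Re}d\beta/dr>0$.

*Proof.* For $\operatorname{Re}\beta\ge0$ we have $|\Delta-1|\le k+1-e^{-\ell}$. So there are no such zeros when $r<1$. While $k<1$, these zeros stay locally bounded in $r$, so they can only enter through the imaginary axis. Also $\Delta(0)>0$.

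A zero $iy$ with $y>0$ satisfies $e^{iy}=-k+ie^{-\ell}R\ell/y$. Its remainder $y_1$ modulo $2\pi$ lies in $(\pi/2,\pi)$, and $F(y_1)=y-y_1\ge0$. Hence $y_1\ge\nu$ and $r\ge r_c$, with equality only for $y=\nu$. In particular, $r_c\ge1$.

At $r=r_c$ and $\beta=i\nu$, the $\beta$-derivative of (13) is $-(r\beta+R\ell+R\ell/\beta)\ne0$. Moreover,

$$\operatorname{Re}\frac{dr}{d\beta}=\frac{r\nu^2+R\ell(\ell-1)}{\ell^2+\nu^2}\ge\frac{2r-R/4}{\ell^2+\nu^2}>0.\qquad∎$$

For $r$ near $r_c$, let $\beta$ be the zero near $i\nu$ and put $s=\beta/t_f$.

**Lemma 5.** There is $K>0$ such that the following holds for small $A$ and $|r-r_c|$. Let $D$ solve (11) on $[0,K]$, with $\|D_\sigma\|_*\le A$. Let $\|\hat D\|_{C^4}\le A$, with residual at most $\varrho$ on $[0,K]$. Put $f=D-\hat D$ and $\delta=\|f_0\|_*$. Then $\|f_\sigma\|_*\le C(\delta+\varrho)$ on $[0,K]$, and there is $\zeta\in\mathbb C$ with

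$$|\zeta|\le C\delta,\qquad\big\|f_K-2\operatorname{Re}(\zeta e^{s\,\cdot})\big\|_*\le\delta/4+C\varrho.$$

For each fixed $r<r_c$, the same holds with $\zeta=0$ and constants depending on $r$.

*Proof.* Solving $\mathcal Lf_\sigma=\text{forcing}$ amounts to convolution with a measure whose Laplace transform is a multiple of $1/\Delta$. The initial history acts as a bounded forcing supported in $[0,t_f]$.

On a half-plane extending slightly to the left of the imaginary axis,

$$1/\Delta(b)=(1+ke^{-b})^{-1}+O(1/|b|)\qquad(|b|\to\infty),$$

and the only poles are $\beta$ and $\bar\beta$. The first term is a geometric series. After the polar parts are removed, the remainder belongs to the Hardy space $H^2$ of that half-plane. The Paley-Wiener theorem and Lemma 3(i) therefore give

$$|f(\sigma)-2\operatorname{Re}(\zeta_0e^{s\sigma})|\le Ce^{-c_0\sigma}\delta+C_K(AN+\varrho),\qquad|\zeta_0|\le C\delta.\tag{15}$$

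Here $N=\sup_{[0,K]}\|f_\sigma\|_*$, and $C,c_0>0$ are independent of $K$.

We may assume $|e^{sK}|\le2$ and $k+CA\le k_1<1$. Then (12) and (15) give $N\le C\delta+C_K\varrho$ for small $A$.

By Lemma 3(ii), the function $\hat D+2\operatorname{Re}(\zeta_0e^{s\sigma})$ has residual at most $\varrho+CA\delta$. Apply (12) to this function and iterate over $[K/2,K]$. With $\zeta=\zeta_0e^{sK}$, the required norm is at most

$$C\big(k_1^{K/(4t_f)}+e^{-c_0K/2}\big)\delta+C_K(A\delta+\varrho).$$

Choose $K$ large, and then $A$ and $|r-r_c|$ small. For fixed $r<r_c$ there are no poles to remove. ∎

The critical coordinate of a state is $\langle\psi,z\rangle=\int_0^1(\psi_1w+\psi_2u)\,dx$, where the adjoint eigenfunction is

$$\psi_2=e^{-sx/r},\qquad\psi_1=-\frac{\ell e^{-sx/r}+\beta e^{(s+\ell)x}}{\ell+\beta}.$$

Let $\mathfrak c(\ell)$ be the explicit complex number defined in (A5).

**Theorem 1.** Consider (1)-(2) with the Greenshields diagram.

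(a) If $r<r_c(\ell)$, there are $A_0,C,c_0>0$ such that every small entropy solution satisfies $\|z(t)\|\le Ce^{-c_0t}\|z_0\|$.

(b) Suppose $\operatorname{Re}\mathfrak c(\ell)<0$. There are $A_0,C>0$ and $r_1>r_c$ such that the following hold for $r_c<r<r_1$.

- There is a nonconstant time-periodic classical solution $z^p$. Its amplitude is comparable to $\sqrt{r-r_c}$, and its least period tends to $2\pi t_f/\nu$ as $r\downarrow r_c$.
- Every small entropy solution on $[0,\infty)$ converges exponentially in $L^\infty$, either to zero or to a time translate of $z^p$.
- It converges to a translate of $z^p$ whenever $|\langle\psi,z_0\rangle|>C\|z_0\|^2$.

(c) $\operatorname{Re}\mathfrak c(\ell)<0$ for all sufficiently small and all sufficiently large $\ell$.

In cases (a) and (b), every $z_0\in BV$ with $\|z_0\|\le A_0/C$ has a small entropy solution on $[0,\infty)$.

*Proof.* Part (a) follows by iterating Lemma 5 with $\hat D=0$. Part (c) is proved in Appendix A. We prove (b) and existence.

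**Step 1: an approximate oscillation.** Consider

$$\alpha'=s\alpha+c\alpha|\alpha|^2,\qquad D^{\alpha(0)}=\alpha+\bar\alpha+\sum_{2\le i+j\le3}b_{ij}\alpha^i\bar\alpha^j,\tag{16}$$

with $b_{ji}=\bar b_{ij}$ and $b_{21}=0$. We now also write $\alpha$ for the initial value. By Lemma 3(ii), $S(D^\alpha_0)$ is smooth in $\alpha$.

In its Taylor series, the coefficient of $\alpha^i\bar\alpha^j$ is $-\theta e^\ell\Delta(i\beta+j\bar\beta)b_{ij}$ plus terms fixed at lower order. For $(i,j)=(2,1)$ the unknown is instead $c$, whose multiplier at $r_c$ is $-\theta e^\ell t_f\Delta'(i\nu)$. These multipliers are nonzero by Lemma 4. We can thus choose $b_{ij}$ and $c$, smoothly in $r$, so that $S(D^\alpha_0)$ and $\dot S(D^\alpha_0)$ vanish to fourth order at $\alpha=0$.

Appendix A shows that $t_fc=\mathfrak c(\ell)$ at $r_c$. Put

$$\varepsilon^2=-\operatorname{Re}s/\operatorname{Re}c,$$

which is comparable to $r-r_c$. Let $M(\alpha)=D^\alpha_0$, and let $\Psi$ be the time-$K$ map of (16). Then

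$$|\Psi(\alpha)|=|\alpha|\big(1+\lambda(\varepsilon^2-|\alpha|^2)\big).$$

Here and below, $\lambda$ denotes a quantity between two positive constants independent of $\varepsilon$.

**Step 2: a uniform bound.** Let $D$ belong to a small entropy solution. Put

$$\sigma_j=2t_f+jK,\qquad\alpha_0=0,\qquad\delta_j=\|D_{\sigma_j}-M(\alpha_j)\|_*.$$

Apply Lemma 5 with $\hat D=D^{\alpha_j}$, and absorb the critical mode into $\alpha$. This costs $O(A_0\delta_j)$ and gives

$$\alpha_{j+1}=\Psi(\alpha_j)+\zeta_j,\qquad|\zeta_j|\le C_1\delta_j,\qquad\delta_{j+1}\le\delta_j/3+C|\alpha_j|^4.\tag{17}$$

For $W_j=|\alpha_j|+6C_1\delta_j$ it follows that

$$W_{j+1}\le|\alpha_j|\big(1+\lambda(\varepsilon^2-|\alpha_j|^2)+C|\alpha_j|^3\big)+3C_1\delta_j.$$

This is at most $W_j$ if $|\alpha_j|\ge2\varepsilon$, and at most $3\varepsilon+W_j/2$ otherwise. Thus $W_j\le\max(W_0,6\varepsilon)$, which justifies the smallness used at each step. We obtain

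$$\|z(t)\|\le C(\|z_0\|+\varepsilon).\tag{18}$$

This also holds for solutions on a finite interval, since Lemma 2 covers the final stretch. Lemma 6 in Appendix B now gives global existence, here and in case (a).

**Step 3: two alternatives.** Fix a small $\eta>0$, and take $A_0$ small in terms of it.

Suppose first that $\delta_j\ge\eta|\alpha_j|$ for all $j$. Then $\delta_{j+1}\le\delta_j/2$, so $\|z(t)\|\le Ce^{-c_0t}\|z_0\|$ uniformly in $r$. The conserved variables

$$\mathbf m=(\rho w,\ \rho w-R(\rho-1))$$

equal $z+O(|z|^2)$, and their flux is $(w,-ru)+O(|z|^2)$. Testing (1) against $\psi$ and using (2) gives

$$\tfrac{d}{dt}\langle\psi,\mathbf m\rangle=s\langle\psi,\mathbf m\rangle+O(\|z\|^2).$$

Since $\operatorname{Re}s>0$, integration to infinity yields $|\langle\psi,z_0\rangle|\le C\|z_0\|^2$.

Otherwise $\delta_j<\eta|\alpha_j|$ for some $j$. By (17), this inequality persists and $|\alpha_{j+1}|\ge0.9|\alpha_j|$. Consequently

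$$\delta_{j+1}/|\alpha_{j+1}|^4\le0.6\,\delta_j/|\alpha_j|^4+C.$$

Eventually $\delta_j\le C|\alpha_j|^4$, and then

$$|\alpha_{j+1}|=|\alpha_j|\big(1+\lambda(\varepsilon^2-|\alpha_j|^2)+O(|\alpha_j|^3)\big).$$

So for all large $j$,

$$\big||\alpha_j|-\varepsilon\big|\le C\varepsilon^2,\qquad\delta_j\le C\varepsilon^4.\tag{19}$$

Call a solution of this second kind *oscillating*.

**Step 4: synchronization.** Choose smooth compactly supported data with $C^{10}$ norm at most $\varepsilon$ and $|\langle\psi,z_0\rangle|>C\|z_0\|^2$. By (18) and Lemma 7, they generate a global smooth oscillating solution $\tilde z$. Its excess travel time satisfies $\|\tilde D\|_{C^{10}}\le C\varepsilon$.

By (17), (19) and Lemma 5, to each large label $\tilde\sigma$ we can attach a number $\tilde\alpha$ such that

$$|\tilde\alpha|=\varepsilon+O(\varepsilon^2),\qquad\|\tilde D(\tilde\sigma+\cdot)-D^{\tilde\alpha}\|_{C^1}\le C\varepsilon^4$$

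on $[-2t_f-1,K+1]$. Interpolation between $C^1$ and $C^{10}$ gives

$$\|\tilde D(\tilde\sigma+\cdot)-D^{\tilde\alpha}\|_{C^4}\le C\varepsilon^3.\tag{20}$$

Let $D$ be any solution of (11). For a real number $b$, put

$$\delta=\varepsilon^{-1}\|D_\sigma-\tilde D_{\tilde\sigma}-M(e^b\tilde\alpha)+M(\tilde\alpha)\|_*.$$

Assume that $|b|+\delta$ is small. Apply Lemma 5 with

$$\hat D=\tilde D(\tilde\sigma+\cdot)+D^{e^b\tilde\alpha}-D^{\tilde\alpha}.$$

Its residual is $O(\varepsilon^4|b|)$. Indeed, the values of $(S,\dot S)$ at the last two terms differ by that amount. By Lemma 3(ii), the remaining mixed difference is bounded by the product of (20) and $C\varepsilon|b|$.

Let $\tilde\alpha(\cdot)$ solve (16). It rotates with angular speed close to $\nu/t_f$, so we can write

$$\Psi(e^b\tilde\alpha)+\zeta=e^{b^+}\tilde\alpha(K+\vartheta)$$

with $b^+$ and $\vartheta$ real. Since $|\zeta|\le C\varepsilon\delta$, the polar form of (16) gives

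$$|\vartheta|\le C(\delta+\varepsilon^2|b|),\qquad|b^+|\le(1-\lambda\varepsilon^2)|b|+C_2\delta.$$

Advance $\sigma$ by $K$ and $\tilde\sigma$ by $K+\vartheta$. By (20), the extra shift changes $\tilde D-D^{\tilde\alpha}$ by $O(\varepsilon^3|\vartheta|)$ in $\|\cdot\|_*$. The number attached to the new label differs from $\tilde\alpha(K+\vartheta)$ by $O(\varepsilon^4)$. Substituting it costs $O(\varepsilon^4|b^+|)$. Hence the new error satisfies

$$\delta^+\le\delta/2+C\varepsilon^3|b|.$$

For small $\varepsilon$, the quantity $|b|+4C_2\delta$ decreases at each step by at least a fixed multiple of $\delta+\varepsilon^2|b|$. It therefore decays exponentially, and the shifts $\vartheta$ are summable. Starting from $b=0$, we conclude that if $\|D_\sigma-\tilde D_{\tilde\sigma}\|_*=O(\varepsilon^2)$, then

$$\|D_{\sigma+y}-\tilde D_{\tilde\sigma+\vartheta_\infty+y}\|_*\to0\quad\text{exponentially as }y\to\infty,\tag{21}$$

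for some $\vartheta_\infty=O(\varepsilon)$.

**Step 5: the periodic wave.** Apply (21) to $D=\tilde D(\cdot+2\pi/\operatorname{Im}s)$, with $\tilde\sigma=\sigma$. Then $\tilde D(\sigma+P)-\tilde D(\sigma)$ decays exponentially for some $P=2\pi/\operatorname{Im}s+O(\varepsilon)$. Thus $\tilde D(\cdot+jP)$ converges exponentially to a $P$-periodic function $D^p$.

A subsequence of $\tilde z(\cdot,t+jP)$ converges in $C^1$ to a classical solution $z^p$ with excess travel time $D^p$. It is periodic because $D^p$ determines it. Its amplitude and least period follow from (19).

For any oscillating solution, choose $\tilde\sigma$ to match its phase. By (19), statement (21) applies, so $D$ converges exponentially to a translate of $D^p$. By (5), $w$ converges at the same rate. So does $u$, by the comparison of characteristics in Lemma 3(iii), made at an arbitrary point of the road. For this comparison the smooth solution is continued slightly past its outlet along characteristics. Vehicle positions converge by integration. Since $z^p$ is Lipschitz, the convergence also holds in the variables $(x,t)$. ∎

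### 3.2 Periodic waves with shocks

For $k<1$, estimate (12) makes discontinuities fade. For $k>1$ they can renew themselves. A shock at the inlet produces a centred rarefaction at the outlet. One round trip later that rarefaction has become a compression, which is steep enough to collapse into a new shock.

We return to a general diagram. Put $\Gamma=h''(0)t_f^2=-Q''(1)/(Rr^2)$, and write $\{\cdot\}$ for the fractional part.

**Theorem 2.** Suppose $Q''(1)<0$ and $r>e^\ell$. For every sufficiently large integer $n$, problem (1)-(2) has a time-periodic entropy solution of amplitude $O(1/n)$. Its least period and inlet speed satisfy

$$P_n=\frac{t_f}{n+1/2}+O(n^{-3}),\qquad u(0,t)=\frac{P_n}{\Gamma}\Big(\{t/P_n\}-\frac12\Big)+O(n^{-2}).$$

Fix $0<x_1<1-1/k$. On $0<x<x_1$, every vehicle crosses $nx_1+O(1)$ shocks. Between them its acceleration is $t_f/(\Gamma(1-x))+O(1/n)$.

*Proof.* Put $\varepsilon=t_f/(n+1/2)$.

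**Step 1: fans in a rapidly oscillating field.** Suppose that $\omega=O(\varepsilon)$ and that its integrals over intervals of length at most $2t_f$ are $O(\varepsilon^2)$. On a characteristic with $p=O(\varepsilon)$ we have $\gamma'=\theta+O(\varepsilon)$. Integration by parts gives $\int w\,d\sigma=O(\varepsilon^2)$. Hence

$$u=p+O(\varepsilon^2),\qquad Y=O(\varepsilon^2),\qquad\gamma-t_1=(\theta+h''(0)p)(\sigma-\sigma_1)+O(\varepsilon^2).\tag{22}$$

If $t_1-\sigma_1=1+O(\varepsilon^2)$, the characteristic meets a vehicle of age $a=t-\sigma$ when

$$\sigma-\sigma_1=(1-a)(t_f+\Gamma p)+O(\varepsilon^2).\tag{23}$$

**Step 2: a fan that reproduces itself.** Consider the closed convex set of $(y,D_0,b)\in C[0,1]\times\mathbb R^2$ with

$$\Big|\int_0^1y\Big|\le M_1\varepsilon^2,\qquad|D_0|\le M_2\varepsilon^2,\qquad|b|+\Big\|y(\xi)-\frac\varepsilon\Gamma\Big(\xi-\frac12\Big)\Big\|\le M_3\varepsilon^2.$$

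In this step $D_0$ is a real number. We will choose $M_1,M_2,M_3$ in that order, and then take $n$ large.

Put $P=(t_f+b)/(n+1/2)$ and $\omega(\sigma)=g(y(\{\sigma/P\}))$. Solve (5) for $D$ on $[0,P]$, with $D(0)=D_0$. Let $Y$ be the fan from $(0,1+D_0)$, and put

$$y_1(\xi)=Y_t\big((n+\xi)P,(n+\xi)P\big).$$

Define a new triple by

$$\hat y=y_1-\int_0^1(y_1-y)-\frac{D(P)-D_0}{kP},\qquad\hat D_0=Y(nP,nP),\qquad\hat b=b-\Gamma\int_0^1(y_1-y).$$

For large $n$ we have $|y|\le\varepsilon/\Gamma$ and $|D|\le\varepsilon$. Hence $D'=ky+O(\varepsilon^2)$, with a constant independent of the $M_i$. This bounds $\int\hat y$ and fixes $M_1$. The constants in (22) depend only on $M_1$, which fixes $M_2$. By (23),

$$y_1(\xi)=\big(b+P(\xi-\tfrac12)\big)/\Gamma+O(\varepsilon^2),$$

with a constant depending only on $M_1$ and $M_2$. This fixes $M_3$.

The map therefore preserves the set. It is continuous because $\omega$ depends continuously on the triple in $L^1_{\rm loc}$. It is compact because $y_1$ is uniformly Lipschitz, by (6) and (7). Schauder's theorem gives a fixed point.

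At this point $\hat b=b$ gives $\int y_1=\int y$. Then $\hat y=y$ gives $D(P)=D_0$ and $y=y_1$. Extend $D$ periodically. Its derivative has locally bounded variation.

Let $E_j$ be the function $E$ for the vertex with label $jP$. On the inlet segment $nP\le\sigma\le(n+1)P$, the fan $E_0$ satisfies $\omega=g(u)$. Its derivative $u-h(u-\omega)$ along the inlet is therefore zero. Since $Y(nP,nP)=D_0$,

$$E_0(\sigma,\sigma)=0\qquad\text{for }nP\le\sigma\le(n+1)P.\tag{24}$$

**Step 3: all other characteristics are absorbed.** Fix $a_1$ with $x_1<a_1<1-1/k$. Consider a point of age $0\le a\le a_1$. Put

$$d=1-a,\qquad\xi=(\sigma-dt_f)/P,\qquad\zeta=\sigma_1/P.$$

Minimizers have $p=O(\varepsilon)$, so $\zeta-\xi$ is bounded by (23). In that range, (5), (9) and (23) give

$$\frac{dE}{d\sigma_1}=\frac{\varepsilon}{\Gamma t_f}\Big[\frac{\zeta-\xi}{d}-k\Big(\{\zeta\}-\frac12\Big)+O(\varepsilon)\Big].$$

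Without the error, the bracket is the derivative of

$$\frac{(\zeta-\xi)^2}{2d}+\frac k2\{\zeta\}(1-\{\zeta\}).$$

Since $kd>1$, this function is strictly concave between consecutive integers. Its minimizers are exactly the integers nearest to $\xi$. At each of them, the one-sided derivatives have opposite signs and absolute values at least $(k-1/d)/2$.

These strict inequalities survive the error, uniformly in $d$ and in $\xi$ modulo one. Thus for large $n$, every minimizing vertex has label $jP$ with $|j-\xi|\le1/2+o(1)$.

**Step 4: the inlet condition.** On the segment in (24), only $E_{-1}$, $E_0$ and $E_1$ can minimize. By periodicity and (24), $E_{-1}$ vanishes at its left end and $E_1$ vanishes at its right end.

By (23), the speed in $E_{\mp1}$ differs from that in $E_0$ by $\pm\varepsilon/\Gamma+O(\varepsilon^2)$. The function $u-h(u-\omega)$ increases with $u$. So $E_{-1}$ increases along the segment and $E_1$ decreases. Both are nonnegative there. Hence $\min E=0$ on the whole inlet, and Lemma 1(b) gives an entropy solution.

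Its inlet speed deviation is $y(\{t/P\})$. This has exactly one jump per period, so $P$ is the least period.

Along a vehicle, $\partial_t(E_{j+1}-E_j)=-\varepsilon/(\Gamma d)+O(\varepsilon^2)$. The vehicle thus passes from each fan to the next through exactly one shock. The phase $\xi$ increases at rate $t_f/P$, and $x=a+O(\varepsilon^2)$. This gives the number of shocks. The acceleration is $\partial_pu/\partial_p\gamma$, which is given by (7) and (23). ∎

**Remark 1.** These waves have small amplitude, but their accelerations and the total braking per vehicle stay bounded away from zero. We do not claim that they are stable, and we do not estimate how large $n$ must be. On a short road their periods may be below the headway between individual vehicles.

## 4 Evaluation on the Benchmark Road

This section evaluates the formulas in rounded arithmetic, without interval bounds. No theorem depends on it.

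Zhang, Zhong and Yu (2024) take $L=500$ m, $\tau=60$ s, a free speed of 144 km/h and a jam density of 160 veh/km. They simulate at $\rho^\star=120$ veh/km and train on the range 90-130 veh/km.

| $\rho^\star$ (veh/km) | $\ell$ | $r$ | $r_c(\ell)$ | $k$ | Regime |
|---|---|---|---|---|---|
| 120 | 0.83 | 2.00 | 2.10 | 0.87 | Theorem 1(a) |
| 121.44 | 0.86 | 2.15 | 2.15 | 0.91 | threshold |
| 130 | 1.11 | 3.33 | 2.62 | 1.10 | Theorem 2 |

The simulated equilibrium lies just on the stable side, so sufficiently small oscillations about it are transients. Our local result does not determine the fate of the 10% perturbation used in that simulation.

At the threshold, $\ell\approx0.8645$ and $\nu\approx2.7034$, which gives a period of about 177 s. The four terms in (A4) are approximately

$$-10.12-3.95i,\qquad-0.84+1.13i,\qquad19.11+7.67i,\qquad-13.13-9.02i.$$

With $\Delta_0'(i\nu)\approx-0.605+0.126i$, we obtain $\mathfrak c\approx-6.5-8.3i$. This has the sign required in Theorem 1(b).

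## 5 Conclusion

The uncontrolled ARZ benchmark sustains stop-and-go waves even though it does not violate the subcharacteristic condition. Their source is the loop formed by its two boundaries. For the Greenshields diagram on sufficiently short or long roads, an attracting wave appears at the explicit threshold (14). For loop gain above one, there are infinitely many periodic waves with shocks. It remains open whether $\operatorname{Re}\mathfrak c(\ell)<0$ for every $\ell$, and how the attracting wave continues at large amplitude.

## Appendix A. The coefficient $\mathfrak c$ and proof of Theorem 1(c)

**Expansion of the action.** For the Greenshields diagram, $h(y)=y/(R-y)$ and $\Lambda(\gamma')=(\sqrt{R\gamma'}-1)^2$. Measure labels in units of $t_f$ and put $m=1/(Rr)$. Parametrize a curve ending at inlet label $y$ by the age $a$, so that its label is $y-a+\xi(a)$, with $\xi(0)=0$. Its action density is

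$$\frac Rr\big(\sqrt{1-R\xi'}-\sqrt{1-\xi'}\big)^2+\frac wr(1-R\xi').$$

The first term is $\xi'^2/(4m)+(r+2)\xi'^3/(8m)+O(\xi'^4)$.

Let $D$ be smooth, periodic and of size $\varepsilon$. Let $\varphi$ be the periodic solution of $\omega=-r(\varphi'+\ell\varphi)$, and put $G=r\varphi'+R\ell\varphi$. Along the curve, the second term equals

$$\frac{d}{da}(\varphi e^{-\ell a})+Ge^{-\ell a}\xi'.$$

Give the vertex with label $y_1$ the index $y_1+1+D(y_1)$. Let $d$ and $\chi$ denote $D$ and $\varphi e^{-\ell(1+D)}-D$ as functions of this index. The curve starts at index $y+\xi_{\rm end}$. The boundary value and the total derivative together contribute $\chi(y+\xi_{\rm end})-\varphi(y)$. Put

$$\eta(y,a)=\chi'(y)+G(y-a)e^{-\ell a},\qquad I(y,a)=\int_0^a\eta.$$

The quadratic terms are $\int(\xi'^2/(4m)+\eta\xi')$. They are least at $\xi'=-2m\eta$, and the cubic terms may be evaluated there. When the leading part of $D$ is the critical mode, $\eta(y,1)=O(\varepsilon^2)$, so the upper limit $1+d$ may be replaced by $1$. With all integrals over $0<a<1$,

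$$-S=\varphi-\chi+m\int\eta^2+m^2\int\big((r+2)\eta^3-4\eta\eta_yI\big)+O(\varepsilon^4).\tag{A1}$$

Put $\partial=\ell+d/dy$ and $J(y)=e^{-\ell}\partial\varphi(y-1)$. Taylor's formula and (5) give, up to $O(\varepsilon^4)$,

$$\chi=e^{-\ell}\varphi(y-1)-d-d\,J+\tfrac12d^2\,\partial J,\qquad J-d\,\partial J+\tfrac12d^2\,\partial^2J=\frac{d'}{R-d'}.\tag{A2}$$

**Harmonics.** Take $r=r_c$ and $\beta=i\nu$. Put $\mu_j=\ell+j\beta$ and $\Theta(\mu)=(e^\mu-1)/\mu$. Insert

$$d=2\varepsilon\operatorname{Re}e^{\beta y}+\varepsilon^2\big(d_0+2\operatorname{Re}(d_2e^{2\beta y})\big).$$

Subscripts $0,1,2$ denote the leading coefficients of the corresponding harmonics. From (A2),

$$J_1=\beta/R,\qquad J_0=-2r\nu^2/R^2,\qquad J_2=J_1(2d_2+J_1+\mu_1),$$

$$\eta_1=\frac{(r\beta+R\ell)J_1}{\mu_1}\big(e^{\mu_1(1-a)}-1\big),\qquad\eta_0=RJ_0e^{\ell(1-a)},$$

$$\eta_2=2\beta\Big(\frac{J_2}{\mu_2}-J_1-d_2\Big)+\frac{(2r\beta+R\ell)J_2}{\mu_2}e^{\mu_2(1-a)}.$$

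The second-order terms of (A1) vanish when

$$d_0=-J_0\Theta(\ell)-2m\int|\eta_1|^2,\qquad d_2+J_2\Theta(\mu_2)=-J_1-m\int\eta_1^2.\tag{A3}$$

The linear symbol of $-S$ in the variable $d$ is

$$\Delta_0(b)=1+b\,\Theta(\ell+b)/R=\theta e^{\ell+b}\Delta(b).$$

The coefficient of $d_2$ in (A3) is $\Delta_0(2\beta)$, which is nonzero by Lemma 4.

At third order, the first harmonic of $J$ has coefficient

$$J_3=-4J_1^2d_2-3J_1^3+J_1\big(\mu_1d_0-\bar\mu_1d_2-\mu_1^2+\tfrac12\bar\mu_1^2\big)+\ell J_0+\mu_2J_2.$$

The corresponding coefficient of $-S$ is $\mathcal R=T_1+T_2+T_3+T_4$, where

$$\begin{aligned}T_1&=J_3\Theta(\mu_1),&T_2&=J_1\big(d_0-d_2-\mu_1+\tfrac12\bar\mu_1\big)+J_0+J_2,\\T_3&=2m\int(\eta_1\eta_0+\bar\eta_1\eta_2),\qquad&T_4&=m^2\int\eta_1^2\big(3(r+2)\bar\eta_1-4\beta\bar I_1\big).\end{aligned}\tag{A4}$$

All these integrals are elementary. Define

$$\mathfrak c(\ell)=-\mathcal R/\Delta_0'(i\nu).\tag{A5}$$

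To compare with (16), take $r=r_c+r_2\varepsilon^2$ and frequency $\nu+\nu_2\varepsilon^2$. Ask for a periodic function whose first harmonic has modulus $\varepsilon+O(\varepsilon^2)$, and for which $S=O(\varepsilon^4)$ apart from a third harmonic. By Lemma 4, this determines the real numbers $r_2$ and $\nu_2$ uniquely. Both constructions give such a function. Hence $t_fc$ and $\mathfrak c$ both equal $i\nu_2-r_2\,d\beta/dr$.

**Short roads.** As $\ell\to0$, we have $\beta\to i\pi$, $r_c\to1$ and $\Delta_0'(\beta)\to-1/2$. The formulas extend continuously, with limits

$$d_0=0,\qquad d_2=-\beta-\tfrac18\beta^2,\qquad J_2=-\tfrac14\beta^2-\tfrac18\beta^3,\qquad J_3=-\tfrac58\beta^3-\tfrac3{16}\beta^4,$$

$$T_1=\tfrac54\beta^2+\tfrac38\beta^3,\qquad T_2=-\tfrac1{16}\beta^3,$$

$$T_3=-2\beta^2-\tfrac38\beta^3+\tfrac1{16}\beta^4,\qquad T_4=\tfrac98\beta^2+\tfrac{17}{32}\beta^3-\tfrac1{16}\beta^4.$$

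Their sum is $3\beta^2/8+15\beta^3/32$. Thus $\operatorname{Re}\mathfrak c\to-3\pi^2/4$.

**Long roads.** As $\ell\to\infty$, we have $\nu\to\pi/2$ and $r_c\sim\nu e^\ell/\ell$. Also $\Delta_0(2\beta)\to1-2i$. Up to exponentially small errors,

$$\eta_1/R=-\mu_1e^{-\mu_1a},\qquad d_0=(2\nu|\mu_1|-|\mu_1|^2)/\ell,\qquad d_2=-\mu_1/2,\qquad RJ_2=0.$$

To the same accuracy, $T_2=0$ and

$$\begin{aligned}T_1&=-\mu_1d_0-\tfrac12|\mu_1|^2+\mu_1^2-\tfrac12\bar\mu_1^2-2\beta\ell=\ell^2+2(\beta-\nu)\ell+O(1),\\T_3&=\frac{4\nu|\mu_1|\mu_1}{\mu_1+\ell}=2\nu\ell+O(1),\\T_4&=-\frac{3\mu_1|\mu_1|^2}{\mu_1+2\ell}=-\ell^2-\tfrac23\beta\ell+O(1).\end{aligned}$$

Thus $\mathcal R=4\beta\ell/3+O(1)$. Since $\Delta_0'(\beta)=-(1+\beta)/\beta+O(1/\ell)$,

$$\operatorname{Re}\mathfrak c=-\frac{4\nu^2}{3(1+\nu^2)}\,\ell+O(1),$$

which is negative for large $\ell$. ∎

## Appendix B. Existence and regularity

The arguments in this appendix are standard. We include them because of the reflecting boundaries.

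**Lemma 6.** There are $T,C>0$ with the following property. Every $z_0\in BV$ with sufficiently small supremum norm has an entropy solution on $[0,T]$, with $\|z\|\le C\|z_0\|$ and $z(T)\in BV$.

*Proof.* Take $T$ as in the proof of Lemma 2. Use front tracking with rarefaction steps of size at most $\delta$. At multiples of $\Delta t$, apply the source step

$$(w,u)\mapsto\big(e^{-\ell\Delta t}w,\ u-(1-e^{-\ell\Delta t})w\big).$$

Waves of the first family change only $u$, and contacts change only $w$. Interior interactions merge fronts or let them cross with unchanged strengths. So they increase neither the number of fronts nor the functional $TV(w)+4r\,TV(u)$.

An inlet reflection decreases this functional by at least $2r$ times the incoming strength. Only initial contacts reach the outlet before time $T$, so outlet reflections add at most $4r\,TV(w_0)$. A source step multiplies the functional by at most $1+C\Delta t$, and adds $O(\Delta t)$ at the boundaries. The supremum estimates of Lemma 2 also hold, up to $O(\Delta t)$.

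The approximations therefore have uniformly bounded variation in $x$, and their boundary values have uniformly bounded variation in $t$. Helly's theorem gives a weak solution as $\delta,\Delta t\to0$. It satisfies the inequality for a locally strictly convex entropy, which for small jumps is equivalent to the Lax inequalities (Dafermos, 2016).

The boundary values converge in $L^1$. By the weak formulation, their limits have the same fluxes as the traces of the solution. The flux map is invertible near equilibrium, so the traces satisfy (2). ∎

**Lemma 7.** Suppose $k<1$. Let $z_0$ be smooth, compactly supported and small in $C^{10}$. The classical solution exists as long as its supremum norm stays small, and

$$\|z\|_{C^{10}}\le C\big(\|z_0\|_{C^{10}}+\|z\|\big).$$

*Proof.* The data are compatible to all orders. A smooth solution therefore exists locally, and continues while its $C^1$ norm stays small (Li and Yu, 1985).

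Let $N_j$ be its $C^j$ norm up to the current time, and suppose that $N_{10}$ is small. The equations express spatial derivatives through time derivatives. For $1\le j\le10$, put

$$(w_j,u_j)=\partial_t^jz,\qquad B_j=\|z_0\|_{C^{10}}+N_{j-1}+N_{10}N_j.$$

Along their own characteristics, both $w_j$ and $u_j$ have derivative $-\ell w_j+O(B_j)$. Along a characteristic of $u$,

$$\tfrac{d}{dt}w_{j-1}=Rw_j+O(B_j),$$

so $\int w_j\,dt=O(B_j)$ there. The boundary conditions now give

$$\|u_j\|\le\|w_j(1,\cdot)\|+CB_j\le e^{-\ell}\|w_j(0,\cdot)\|+CB_j\le k\|u_j\|+CB_j.$$

Since $k<1$, we obtain $N_j\le CB_j$. Absorb the term $N_{10}N_j$ and use induction on $j$. The resulting bound keeps $N_{10}$ small, which completes the continuity argument. ∎
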